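# Watersheds and a Cube-Root Law for Score Error in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

For which Gaussian mixtures does a Lipschitz score error of size $\varepsilon$ cost only $O(\varepsilon)$ in Wasserstein distance? For the reverse SDE, every nondegenerate mixture has this property. For the probability-flow ODE, we show that it is decided, outside a null set of parameters, by a sign condition on the covariances. When the condition holds, the flow over any finite horizon is globally Lipschitz, although the score Hessian may be unbounded at every noise level. When it fails, the error can be as large as a smaller power of $\varepsilon$. The ODE error is always $O(\varepsilon^{1/3})$, and every exponent in $(1/3,1)$ is the exact exponent of some two-component mixture in the plane. At infinite horizon we obtain a trichotomy for the heat-flow transport map onto almost every mixture: the logarithm of its Lipschitz constant on a ball of radius $R$ is $O(1)$, $\Theta(R^{2/3})$ or $\Theta(R^2)$.

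## 1. Introduction

A diffusion model turns noise into data by integrating a reverse SDE or a probability-flow ODE (PF-ODE) with a learned score (Song et al., 2021). An error in that score displaces the trajectory, and the remaining dynamics may enlarge the displacement.

He et al. (2026) measure this effect by a cumulative gain built from score Hessians along the path. The Hessian of a Gaussian mixture is an average of the component Hessians plus a covariance term. They replace it by surrogates that omit the covariance term, and they treat the SDE and the ODE alike up to coefficients. Their Lemma B.3 asserts that the omitted term is bounded. An elementary computation shows that it can instead grow like $|x|^2$ when the covariances are incomparable (Remark 3.7). This does not settle whether the *gain* is unbounded, because a trajectory may pass through the region of large curvature quickly. We therefore ask: **for which mixtures does the omitted term actually accumulate, and what does it then cost?**

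Existing Lipschitz and stability theorems for the PF-ODE integrate an upper bound on the Hessian that is uniform in space (Kim & Milman, 2012; Mikulincer & Shenfeld, 2023; Fathi et al., 2024; Brigati & Pedrotti, 2025; Stéphanovitch, 2026; Chewi et al., 2026). This method covers mixtures with a common covariance, but gives nothing when that bound is infinite. On the negative side, Zhou (2026) makes the discretized ODE diverge using errors of superlinear growth, which a Lipschitz assumption excludes. Sarkar (2026) and Ashiq et al. (2026) study amplification and stalling near the boundary between two modes.

We prove the following.

- A sign condition on the covariances decides, for almost every mixture, whether the PF-ODE has bounded gain and linear Wasserstein error at a given horizon. The positive part needs no bound on the Hessian.

- At infinite horizon the gain has exactly three generic growth rates. The intermediate rate $\exp(\Theta(R^{2/3}))$ comes from a competition between means and covariances.

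- The PF-ODE error is $O(\varepsilon^{1/3})$ for every nondegenerate mixture, and no larger exponent holds for all of them. The reverse SDE is always linear.

Three ideas have close precedents. The distinction between crossing an interface and sliding along it is classical (Filippov, 1988). Our Lyapunov function adapts the potential of replicator dynamics (Hofbauer & Sigmund, 1998). The exponent $1/3$ arises from the same thin-strip count as in the stability of pushforwards by optimal transport maps (Carlier et al., 2024).

## 2. Preliminaries

**Forward Process** Let $d\ge2$ and
$$p_0=\sum_{m=1}^M\pi_m\,\mathcal N(\mu_m,\Sigma_m),\qquad \pi_m>0,\quad \Sigma_m\succ0 .$$
We use the variance-preserving process $dX_t=-X_t\,dt+\sqrt2\,dW_t$, and we write $s=e^{-2t}$ throughout. The components of $p_t$ have means $\sqrt s\,\mu_m$ and covariances $\Sigma_m(t)=I+s(\Sigma_m-I)$. The variance-exploding process at time $(e^{2t}-1)/2$ has the law of $e^tX_t$, so the finite-horizon results transfer to it.

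**Score and Hessian** Let $\gamma_m(x,t)$ be the posterior probability of component $m$, and let $v_m=\Sigma_m(t)^{-1}(\sqrt s\,\mu_m-x)$ be its score. Put
$$K_m(t)=(\Sigma_m-I)\,\Sigma_m(t)^{-1},\qquad t\in[0,\infty],$$
so that $\Sigma_m(t)^{-1}=I-sK_m$. Then
$$I+\nabla^2\log p_t=s\sum_m\gamma_mK_m+\operatorname{Cov}_\gamma[v_m]. \tag{1}$$

**Reverse Process** The PF-ODE is $\dot x=F(x,t):=-x-\nabla\log p_t(x)$. Its flow $\Phi_{t\to t'}$ carries $p_t$ to $p_{t'}$. We write trajectories as $x_t=\Phi_{0\to t}(x_0)$. The flow extends to $t=\infty$, and $\Phi_{\infty\to0}$ is the heat-flow map of Kim & Milman (2012) from $\mathcal N(0,I)$ to $p_0$.

**Sampling Methods** A sampler starts from $p_T$, with $1\le T<\infty$, and runs down to time $0$ using the score $\nabla\log p_t+e(\cdot,t)$. Time is continuous, so $e$ is the only source of error. The output laws are $\hat p^{\rm ODE}$ and $\hat p^{\rm SDE}$.

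Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend on the mixture and on the number $L$ below. Further dependence is indicated where it occurs.

## 3. Main Results

We keep the error model of He et al. (2026).

**Assumption 3.1** (Score error). The function $e$ is measurable, $e(\cdot,t)$ is $L_t$-Lipschitz, and $\|e(\cdot,t)\|_{L^2(p_t)}\le\varepsilon_t$. Both profiles are finite and non-increasing, and $\int_0^TL_t\,dt\le L$ for a fixed $L>0$.

Write $\bar\varepsilon=\int_0^T\varepsilon_t\,dt$. For lower bounds, let $\omega_T(\varepsilon)$ be the supremum of $W_2(\hat p^{\rm ODE},p_0)$ over errors with the constant profiles $L_t=L/T$ and $\varepsilon_t=\varepsilon/T$.

**Definition 3.2** (Accumulated curvature). Let
$$V(x,t)=\operatorname{tr}\operatorname{Cov}_\gamma[v_m],\qquad A_T(x_0)=\int_0^TV(x_t,t)\,dt,\qquad \mathcal G_T(R)=\sup_{|y|\le R}\|D\Phi_{T\to0}(y)\|.$$

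**Lemma 3.3** (Gain and curvature). *For $T\le\infty$ we have $A_T(x_0)\le C(1+|x_0|^2)$ and*
$$\frac{A_T(x_0)}d-C\le\log\|D\Phi_{T\to0}(x_T)\|\le\int_0^T\lambda_{\max}\big(I+\nabla^2\log p_t(x_t)\big)dt\le A_T(x_0)+C .$$

The integral is the small-step limit of the logarithm of the product of He et al.'s growth factors, taken along the exact trajectory and without the $L_t$ terms. So their gain, the true Jacobian and $A_T$ are bounded or unbounded together. Which alternative holds depends on the directions in which the dominant component changes.

**Definition 3.4** (Ties). Given a unit vector $u$ and $t\in[0,\infty]$, a *leader* is an index maximizing $u^\top K_m(t)u$. A *tie* at $(u,t)$ is a pair of distinct leaders $i,j$. Put
$$\alpha_{ij}=\langle K_iu,\,(K_i-K_j)u\rangle,\qquad\text{so that}\qquad\alpha_{ij}+\alpha_{ji}=|(K_i-K_j)u|^2 .$$
The tie is

- *crossing* if $\alpha_{ij}\alpha_{ji}<0$;
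- *simple* if there is no third leader and $K_iu\ne K_ju$;
- a *watershed* if it is simple and $\alpha_{ij}\alpha_{ji}>0$;
- *drifting* if it is simple, $t=\infty$, and $\langle u,\mu_i-\mu_j\rangle\ne0$.

Far from the origin, $\alpha_{ij}$ is proportional to the rate at which component $i$ gains on a dominant component $j$ as noise is added. At a crossing tie, trajectories pass through the interface. At a watershed, noising pushes them onto the interface from both sides, so sampling pulls them apart.

*Table 1.* Summary of the regimes.

| Geometry | $\log\mathcal G_\infty(R)$ | PF-ODE error |
|---|---|---|
| No ties | $O(1)$ | Linear, uniformly in $T$ |
| All ties crossing, equal means | $O(1)$ | Linear, uniformly in $T$ |
| All ties crossing, one drifting | $\Theta(R^{2/3})$ | Linear for each $T$, not uniformly |
| A watershed in $[0,T]$ | $\Theta(R^2)$ | Power loss, at worst $\varepsilon^{1/3}$ |

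### 3.1. Growth of the Gain

**Theorem 3.5.** *Let $T,T_0\in[1,\infty]$ and $R\ge1$.*

*(a) Suppose every tie with $t\le T_0$ is crossing. Then, with $C$ depending on $T_0$,*
$$\log\mathcal G_T(R)\le C\min\{R^{2/3},e^{2T}\}\qquad\text{for all }T\le T_0 .$$
*If the means are all equal, or if there are no ties, the right side can be replaced by $C$.*

*(b) If there is a watershed with $t\le T$, then for this $T$ we have $\log\mathcal G_T(R)\asymp R^2$ as $R\to\infty$.*

*(c) If there is a drifting tie, then $\log\mathcal G_T(R)\ge c\min\{R^{2/3},e^{2T}\}-C$.*

*(d) Fix $T$. The following two statements hold for Lebesgue-almost every $(\mu_m,\Sigma_m)_{m\le M}$. Either every tie with $t\le T$ is crossing, or there is a watershed with $t\le T$. Either one covariance strictly dominates all the others, or there is a drifting tie.*

A strictly dominant covariance rules out all ties, which gives the following.

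**Corollary 3.6** (Trichotomy). *For almost every mixture, the heat-flow map is globally Lipschitz if one covariance strictly dominates the others. Otherwise $\log\mathcal G_\infty(R)\asymp R^2$ if there is a watershed, and $\log\mathcal G_\infty(R)\asymp R^{2/3}$ if there is none.*

*Remark* 3.7. A simple tie at a finite time $t$ forces $\sup_x\lambda_{\max}(\nabla^2\log p_t(x))=\infty$, by the first step of the proof of Lemma C.3. Two components with incomparable covariances have a simple tie at every time, because $K_1-K_2$ is indefinite. Part (a) nevertheless applies to many such pairs (Section 4).

### 3.2. Linear Accumulation

**Theorem 3.8.** *Let Assumption 3.1 hold.*

*(a) If every tie with $t\le T$ is crossing, then $W_2(\hat p^{\rm ODE},p_0)\le C_T\,\bar\varepsilon$. The constant is independent of $T$ if there are no ties, or if the means are equal and all ties with $t\le\infty$ are crossing.*

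*(b) If there is a watershed with $t\le T$, then for some $\kappa>0$ we have $\omega_T(\varepsilon)\ge\varepsilon^{1-\kappa}$ along a sequence $\varepsilon\to0$.*

*(c) If there is a drifting tie, then $\sup_{\varepsilon>0}\omega_T(\varepsilon)/\varepsilon\ge\exp(ce^{2T})$ for all large $T$.*

By Theorem 3.5(d), for almost every mixture a linear bound holds exactly when there is no watershed. The lower bounds concern the output law, so a better coupling cannot remove them. The errors that attain them act only in a short window at the noise end.

### 3.3. General Mixtures

The loss in Theorem 3.8(b) has a universal limit, which needs no genericity assumption.

**Theorem 3.9** (Cube-root law). *Let Assumption 3.1 hold.*

*(a) For every mixture and $\bar\varepsilon\le1$, we have $W_2(\hat p^{\rm ODE},p_0)\le C\bar\varepsilon^{1/3}$, uniformly in $T$.*

*(b) Let $p_0=\frac12\mathcal N(0,\operatorname{diag}(a,b))+\frac12\mathcal N(0,\operatorname{diag}(b,a))$ with $a>b>0$. Put $a_t=1+s(a-1)$, $b_t=1+s(b-1)$ and $\chi(t)=(a_t+b_t)/(2\sqrt{a_tb_t})$. Then*
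$$\lim_{\varepsilon\to0}\frac{\log\omega_T(\varepsilon)}{\log\varepsilon}=\frac1{3-2\rho},\qquad\rho=\frac{\chi(T)}{\chi(0)} .$$
*As $b$ ranges over $(0,a)$, this exponent takes every value in $(1/3,1)$.*

*Remark* 3.10. The errors in our lower bounds are smooth in space and piecewise continuous in time, and all drifts grow at most linearly. The exponential integrator started from $p_T$ therefore converges in $W_2$ to the continuous sampler as the mesh tends to zero. Hence the lower bounds also constrain any discrete-time estimate for this initialization whose constant is uniform over grids.

### 3.4. Comparison with the Reverse SDE

The next statement follows from standard functional inequalities. It shows that the losses above are specific to the deterministic sampler.

**Proposition 3.11.** *Under Assumption 3.1, every mixture satisfies $W_2^2(\hat p^{\rm SDE},p_0)\le C_{T,L_0}\int_0^T\varepsilon_t^2\,dt$.*

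## 4. Examples

For two diagonal covariances the criterion can be read off directly. It does not involve the horizon, the weights or the means.

**Proposition 4.1.** *Let $M=2$, $\Sigma_1=\operatorname{diag}(a_k)$ and $\Sigma_2=\operatorname{diag}(b_k)$, with $a_k\ne b_k$ for all $k$. Suppose that $S_+=\{k:a_k>b_k\}$ and $S_-=\{k:a_k<b_k\}$ are nonempty. Let $J_\pm$ be the smallest interval containing $\{a_k,b_k:k\in S_\pm\}$. If $J_+$ and $J_-$ are disjoint, every tie is crossing. If their interiors meet, there is a watershed at every time.*

*Table 2.* Centered, equally weighted pairs in the plane.

| $\Sigma_1$ | $\Sigma_2$ | Hessian | PF-ODE error |
|---|---|---|---|
| $\operatorname{diag}(4,2)$ | $\operatorname{diag}(3,1)$ | Bounded | Linear |
| $\operatorname{diag}(4,1)$ | $\operatorname{diag}(3,2)$ | Unbounded | Linear |
| $\operatorname{diag}(4,1)$ | $\operatorname{diag}(2,3)$ | Unbounded | Not linear |
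| $\operatorname{diag}(1,\frac1{25})$ | $\operatorname{diag}(\frac1{25},1)$ | Unbounded | Exponent in $(0.448,0.449)$ |

In the second row, the tie directions at $t=\infty$ are $\pm(1,\pm1)/\sqrt2$, which span the plane. With these covariances, the heat-flow map is therefore Lipschitz if and only if $\mu_1=\mu_2$.

A planar Gaussian mixed with any distinct rotated copy of itself has a watershed, however small the angle. Indeed, reflection in a bisector $u$ of the major axes exchanges $K_1$ and $K_2$, so $u$ is a tie direction with $\alpha_{12}=\alpha_{21}$. Their sum is positive because $K_1-K_2$ is nonzero, symmetric and traceless, hence invertible.

## 5. Conclusion

For a Gaussian mixture, the size of the score Hessian does not determine how score error accumulates. The deciding question is whether trajectories cross the interfaces between components or follow them. Crossing gives linear Wasserstein error even with an unbounded Hessian. A watershed lowers the exponent of the PF-ODE, never below $1/3$, while the SDE remains linear.

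**Future Work.** Our results are worst-case statements for a fixed mixture. The extremal errors lie in the tails, and we have not tracked how the constants depend on the dimension or the separation. We also leave open the null set of borderline parameters, and upper bounds for coarse time grids.

## References

Ashiq, M. H., Arora, S., Harish, A. N., Kharbanda, I., Tseng, H. Y., and Chrysos, G. G. Why DDIM hallucinates more than DDPM: A theoretical analysis of reverse dynamics. arXiv:2605.06831, 2026.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Brigati, G. and Pedrotti, F. Heat flow, log-concavity, and Lipschitz transport maps. *Electron. Commun. Probab.*, 2025.

Carlier, G., Delalande, A., and Mérigot, Q. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*, 2024.

Chewi, S., Eichinger, K., and Pooladian, A.-A. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.

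Fathi, M., Mikulincer, D., and Shenfeld, Y. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 2024.

Filippov, A. F. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

He, B., Iverson, V., Li, S., Chen, C., and Jiang, B. The accumulation of score estimation error in diffusion models. *ICML*, 2026.

Hofbauer, J. and Sigmund, K. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

Kim, Y.-H. and Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

Mikulincer, D. and Shenfeld, Y. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

Sarkar, K. Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404, 2026.

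Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

Stéphanovitch, A. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

Zhou, Y. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## A. Proof of Main Results

The proofs use the flow estimates of Appendix B and the interface estimates of Appendix C.

*Proof of Lemma 3.3.* The bound on $A_T$ follows from (3) and Lemma B.1(i). The first inequality in the display follows from Lemma B.1(iii) and $\det J\le\|J\|^d$. The second is Grönwall's inequality for the linearized flow. The third follows from (1). ∎

*Proof of Theorem 3.5.* By Lemmas 3.3 and B.1(i), parts (a)–(c) reduce to the corresponding bounds on $A_T$.

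**Part (a).** This is Lemma C.2.

**Part (b).** The upper bound is in Lemma 3.3. Let $(u,t_0)$ be a watershed. The form $y^\top(K_i-K_j)y$ has nonzero gradient at $u$, so the watershed persists under small changes of $s$. We may thus assume $t_0<T$. Both $\alpha_{ij}$ and $\alpha_{ji}$ are positive, since their product and their sum are. Apply Lemma C.3 with $t_R=t_0$, $\lambda=0$ and $\delta<T-t_0$. It gives a trajectory with $|x_0|\asymp R$ and $A_T\ge cR^2$.

**Part (c).** The interval $(-\alpha_{ij},\alpha_{ji})$ has positive length, so it contains a nonzero number. After replacing $u$ by $-u$ if necessary, that number equals $\lambda\langle u,\mu_i-\mu_j\rangle$ for some $\lambda>0$. Apply Lemma C.3 with a large radius $R'$ and $e^{3t_{R'}}=\lambda R'$. It gives $A_T\ge c(R')^{2/3}$ provided $t_{R'}+\delta\le T$. Take $R'=c'\min\{R,e^{3T}\}$ with $c'$ small. Bounded values of $R'$ are absorbed by the term $-C$.

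**Part (d).** Each $K_m$ is a rational function of $(s,\Sigma_m)$. By the Tarski–Seidenberg theorem, each of the two statements defines a semialgebraic set of parameters. A semialgebraic set with empty interior is null, so it suffices to prove that both sets are dense.

We may assume that all differences $\Sigma_i-\Sigma_j$ are invertible. Then so are the matrices
$$K_i-K_j=\Sigma_i(t)^{-1}(\Sigma_i-\Sigma_j)\Sigma_j(t)^{-1}.$$
At a fixed $t$, every small symmetric perturbation of $K_m$ comes from a small perturbation of $\Sigma_m=I+K_m(I-sK_m)^{-1}$. In particular, any tie between $i$ and $j$ can be made simple by subtracting $\delta I$ from the other matrices $K_m$.

Suppose some tie with $t\le T$ is not crossing, so that $\alpha_{ij},\alpha_{ji}\ge0$. Make it simple. The vector $n=(K_i-K_j)u$ is nonzero and orthogonal to $u$. Add $\delta(nu^\top+un^\top)$ to $K_i$ and subtract it from $K_j$. The tie persists, and $\alpha_{ij}$ becomes $(1+2\delta)(\alpha_{ij}+\delta|n|^2)>0$. The same holds for $\alpha_{ji}$, so the tie is now a watershed.

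Suppose no covariance strictly dominates. The sphere is connected and $K_m(\infty)=\Sigma_m-I$, so there is a tie at $t=\infty$. Make it simple, and then perturb $\mu_i$ to make it drifting. ∎

*Proof of Theorem 3.8.* **Part (a).** By Lemma C.2, $A_*=\sup A_T$ is finite, and it is bounded uniformly in $T$ in the stated cases. Let $Y_t$ and $\hat Y_t$ be the exact and perturbed solutions with $Y_T=\hat Y_T\sim p_T$. Put
$$\Delta_t=\hat Y_t-Y_t,\qquad\xi=\int_0^T|e(Y_t,t)|\,dt,\qquad\text{so that }\|\xi\|_{L^2}\le\bar\varepsilon. \tag{2}$$
The process $Z_t=\Phi_{t\to T}(\hat Y_t)$ satisfies $Z_T=Y_T$ and $\dot Z_t=-D\Phi_{t\to T}(\hat Y_t)\,e(\hat Y_t,t)$. By Lemma B.1(ii),
$$|\Delta_t|\le Ce^{A_*}|Z_t-Y_T|\le Ce^{A_*}\Big(\xi+\int_t^TL_\tau|\Delta_\tau|\,d\tau\Big).$$
Grönwall's inequality gives $|\Delta_0|\le C'\xi$, where $C'$ depends on $T$ only through $A_*$. Taking $L^2$ norms proves the claim.

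**Part (b).** The proof of Theorem 3.5(b) gives trajectories with $R=|x_0|\to\infty$ whose gain $G=\|D\Phi_{T\to0}(x_T)\|$ lies between $e^{cR^2}$ and $e^{CR^2}$. Apply Lemma B.3 with $r_0=R^{-3}/G$. It yields numbers $\varepsilon_R\to0$ with $\varepsilon_R\ge e^{-CR^2}$ and $\omega_T(\varepsilon_R)\ge cR^{-6}G\,\varepsilon_R$. For small $\kappa$ and large $R$, this is at least $\varepsilon_R^{1-\kappa}$.

**Part (c).** The proof of Theorem 3.5(c) gives a trajectory with $R=|x_0|\asymp e^{3T}$ and $G\ge\exp(ce^{2T})$. Lemma B.3 again gives an $\varepsilon$ with $\omega_T(\varepsilon)/\varepsilon\ge cR^{-6}G$. ∎

*Proof of Theorem 3.9.* **Part (a).** By Lemma B.1(i), $\log p_T(x_T)\le C-c|x_0|^2$ uniformly in $T$. Also $\log(1/p_0(x_0))\le C(1+|x_0|^2)$. Hence $\log p_T(x_T)\le\rho\log p_0(x_0)+C$ for some $\rho\in(0,1)$. By Lemma B.1(iii), the hypothesis of Lemma B.2 holds. The choice $\theta=1/3$ is admissible there, since $1/3<1/(3-2\rho)$.

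**Part (b).** Constants may now depend on $T$. Write $x=(x',x'')$ and set
$$\sigma=\tfrac12(b_t^{-1}+a_t^{-1}),\quad\nu=\tfrac12(b_t^{-1}-a_t^{-1}),\quad h=\tfrac\nu2(x'^2-x''^2),\quad U=\tfrac\sigma2|x|^2-\log\cosh h\ge0 .$$
Then $\log p_t+U$ is a smooth function of $t$ alone, and the component scores are $-\sigma x\pm\nabla h$. Consequently
$$V=\nu^2|x|^2\operatorname{sech}^2h=\frac{2\nu^2}\sigma(U+\log\cosh h)\operatorname{sech}^2h\le\frac{2\nu^2}\sigma U+C .$$
On the diagonal $x'=x''$, which is invariant by symmetry, we have exactly $V=2\nu^2U/\sigma$.

Let $U_t=U(x_t,t)$. Lemma B.1(iii) gives $\dot U_t=-V+O(1)$. Differentiation gives $\dot\chi/\chi=-2\nu^2/\sigma$, so $0<\rho<1$. It follows that $\frac d{dt}(U_t/\chi)\ge-C$ on every trajectory, and $\frac d{dt}(U_t/\chi)=O(1)$ on the diagonal. Therefore
$$A_T=U_0-U_T+O(1)\le(1-\rho)U_0+C,$$
with equality up to $O(1)$ on the diagonal. Lemma B.2 now gives $\omega_T(\varepsilon)=O(\varepsilon^\theta)$ for every $\theta<1/(3-2\rho)$.

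For the lower bound, take a diagonal trajectory with $|x_0|=R$, and let $n=(1,-1)/\sqrt2$. Along it, $\nabla F=(\sigma-1)I-Vnn^\top$. So $E=D\Phi_{0\to T}(x_0)$ has an eigenvalue $\asymp1$ along the diagonal and an eigenvalue $\asymp e^{-A_T}$ along $n$. In particular $G=\|E^{-1}\|\asymp e^{(1-\rho)U_0}$.

Let $y_t$ be a trajectory with $|y_0-x_0|\le R^{-3}$. By Lemma B.1(ii), $|y_t-x_t|\le CR^{-3}$. Since $\langle n,F\rangle$ vanishes on the diagonal, the mean value theorem and Lemma B.1(i) give
$$\tfrac d{dt}\langle n,y_t\rangle=\big(-V(x_t,t)+O(1)\big)\langle n,y_t\rangle .$$
Thus $|\langle n,y_T\rangle|\le CR^{-3}e^{-A_T}$, and condition (4) holds with $r_0=R^{-3}$. Lemma B.3 yields
$$\omega_T\big(e^{-(3/2-\rho+o(1))U_0}\big)\ge e^{-(1/2+o(1))U_0}.$$
The function $\omega_T$ is non-decreasing, and $U_0=\sigma(0)R^2/2$ takes all large values. This proves the formula for the limit. Finally, $\rho$ is continuous in $b$, tends to $0$ as $b\to0$, and tends to $1$ as $b\to a$. ∎

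*Proof of Proposition 3.11.* We first show that $p_t$ satisfies a logarithmic Sobolev inequality, uniformly in $t$. Let $p_{m,t}$ be its components. Decompose the entropy according to the label and apply the Gaussian inequality to each component. This gives
$$\operatorname{Ent}_{p_t}(f^2)\le C\int|\nabla f|^2dp_t+\log\frac1{\min_m\pi_m}\int f^2dp_t .$$
Next, let $f_m=\int f\,dp_{m,t}$. Integrate the inequality $(f_i-f_j)^2\le2(f-f_i)^2+2(f-f_j)^2$ against $\min(p_{i,t},p_{j,t})$, whose mass is bounded below uniformly in $t$. The Gaussian Poincaré inequality and the law of total variance then give $\operatorname{Var}_{p_t}f\le C\int|\nabla f|^2dp_t$.

A defective logarithmic Sobolev inequality and a Poincaré inequality together imply a logarithmic Sobolev inequality (Bakry et al., 2014, Proposition 5.1.3). This in turn implies $W_2^2(\cdot,p_t)\le C\,\mathrm{KL}(\cdot\,\|\,p_t)$ (Otto & Villani, 2000).

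Let $\hat p_t$ be the marginals of the perturbed SDE. Its drift differs from the exact drift by $2e$, and both grow at most linearly. By Girsanov's theorem and the Lipschitz bound on $e$,
$$W_2^2(\hat p_t,p_t)\le C\int_t^T\|e(\cdot,\tau)\|^2_{L^2(\hat p_\tau)}d\tau\le C\int_t^T\big(\varepsilon_\tau^2+L_0^2\,W_2^2(\hat p_\tau,p_\tau)\big)d\tau .$$
Grönwall's inequality finishes the proof. ∎

*Proof of Proposition 4.1.* For each $s\in[0,1]$, the function $\psi(a)=(a-1)/(1+s(a-1))$ is strictly increasing on $(0,\infty)$. Put $y_k=u_k^2|\psi(a_k)-\psi(b_k)|$. A tie means that $\sum_{S_+}y_k=\sum_{S_-}y_k$. Rescale $u$ so that both sums equal $1$, which changes no signs. Then $y$ ranges over a product of two simplices, and
$$\alpha_{12}=\sum_{S_+}y_k\psi(a_k)-\sum_{S_-}y_k\psi(a_k),\qquad\alpha_{21}=\sum_{S_-}y_k\psi(b_k)-\sum_{S_+}y_k\psi(b_k),\qquad\alpha_{12}+\alpha_{21}>0 .$$
If $J_+$ lies above $J_-$, then $\alpha_{21}<0$. If it lies below, then $\alpha_{12}<0$. In both cases the tie is crossing.

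If the interiors meet, then $\max_{S_+}a_k>\min_{S_-}a_k$ and $\max_{S_-}b_k>\min_{S_+}b_k$. So the open sets $\{\alpha_{12}>0\}$ and $\{\alpha_{21}>0\}$ are both nonempty. They cover a connected set, so they intersect. ∎

## B. Useful Lemmas

Put $z=\sqrt s\,x$ and $\beta_m=\Sigma_m(t)^{-1}\mu_m$. Relative to the standard Gaussian density, the logits are
$$\ell_m=\tfrac12z^\top K_mz+\langle\beta_m,z\rangle+c_m,\qquad c_m=\log\pi_m-\tfrac12\log\det\Sigma_m(t)-\tfrac s2\langle\mu_m,\beta_m\rangle ,$$
and $\gamma_m\propto e^{\ell_m}$. All coefficients are smooth in $s\in[0,1]$. Let $w_m=K_mz+\beta_m$, and let a bar denote the average under $\gamma$. Then $v_m=-x+\sqrt s\,w_m$ and $F=-\sqrt s\,\bar w$. With $\sqrt s$ as the time variable, the ODE is smooth up to $t=\infty$. Writing $\eta=1-\max_m\gamma_m$, we have
$$V=s\sum_{i<j}\gamma_i\gamma_j|w_i-w_j|^2\le Cs(1+|z|^2)\,\eta . \tag{3}$$

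**Lemma B.1** (Flow estimates). *Let $0\le t\le t'\le T\le\infty$.*

*(i) For $j=0,1,2$ we have $\|\nabla^jF(x,t)\|\le Ce^{-t}(1+|x|)^{j+1}$. Also $1+|x_t|\asymp1+|x_0|$.*

*(ii) We have $\|D\Phi_{t\to t'}\|\le C$, $\|D^2\Phi_{t\to t'}(x)\|\le C(1+|x|)^3$ and $\|D\Phi_{t'\to t}(x_{t'})\|\le Ce^{A_T(x_0)}$.*

*(iii) We have $\frac d{dt}\log p_t(x_t)=V+O(s)$ and*
$$\log\det D\Phi_{T\to0}(x_T)=\log\frac{p_T(x_T)}{p_0(x_0)}=A_T(x_0)+O(1).$$

*Proof.* The $j$-th $z$-derivative of $\bar w$ is a polynomial in the $\gamma_m$, $K_m$ and $w_m$, of degree at most $j+1$ in the $w_m$. This and Grönwall's inequality give (i).

By (1), $-CsI\preceq-\nabla F\preceq(V+Cs)I$, which gives both first-derivative bounds in (ii). The second derivative solves the linearized equation with source $\nabla^2F[D\Phi,D\Phi]$. Its bound follows by variation of constants.

Part (iii) follows from the continuity equation, Liouville's formula, and the identity $-\operatorname{div}F=V+O(s)$. ∎

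**Lemma B.2** (From curvature to an upper bound). *Suppose $A_T\le(1-\rho)\log(1/p_0)+C_0$ for some $\rho\in(0,1)$. Then for $0<\theta<1/(3-2\rho)$ and $\bar\varepsilon\le1$,*
$$W_2(\hat p^{\rm ODE},p_0)\le C_{\theta,\rho,C_0}\,\bar\varepsilon^{\,\theta}.$$

*Proof.* Use the notation (2), and put $R=1+|Y_0|$ and $A=A_T(Y_0)$. While $|\Delta_t|\le R^{-3}$, Lemma B.1(i) shows that $-\nabla F\preceq(V(Y_t,t)+Ce^{-t})I$ on the segment joining $Y_t$ to $\hat Y_t$. Hence
$$-\tfrac d{dt}|\Delta_t|\le\big(V(Y_t,t)+Ce^{-t}+L_t\big)|\Delta_t|+|e(Y_t,t)| .$$
By Grönwall's inequality and continuity, there is a constant $C_1$ such that $|\Delta_0|\le C_1e^A\xi$ whenever $C_1e^A\xi<R^{-3}$.

In all cases $|e(x,t)|\le\varepsilon_t+CL_t(1+|x|)$, which gives $|\Delta_0|\le CR$. Combining the two bounds,
$$|\Delta_0|\le CR^4\min\{1,e^A\xi\}\le CR^4e^{\theta A}\xi^\theta .$$
By Hölder's inequality,
$$\mathbb E|\Delta_0|^2\le C\bar\varepsilon^{\,2\theta}\Big(\int(1+|x|)^{\frac8{1-\theta}}\,p_0(x)^{1-\frac{2\theta(1-\rho)}{1-\theta}}\,dx\Big)^{1-\theta}.$$
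The power of $p_0$ is positive exactly when $\theta<1/(3-2\rho)$, and the integral is then finite. ∎

**Lemma B.3** (From gain to a lower bound). *Fix $B\ge1$, and allow constants to depend on it. Consider a trajectory with $R=|x_0|$ sufficiently large and $1\le T\le R$. Let $E=D\Phi_{0\to T}(x_0)$, and suppose $G=\|E^{-1}\|\ge1$. Suppose also that $0<r_0\le R^{-3}$ and*
$$|E^{-1}(\Phi_{0\to T}(x)-x_T)|\le Br_0\qquad\text{whenever }|x-x_0|\le r_0 . \tag{4}$$
*Then, with $Q=r_0^{d+2}p_0(x_0)$,*
$$\omega_T\big(C\sqrt Q/G\big)\ge cR^{-6}\sqrt Q .$$
*Condition (4) always holds for $r_0=R^{-3}/G$, with $B$ depending only on the mixture.*

*Proof.* The last claim follows from Taylor's theorem and Lemma B.1(ii), which bound the left side of (4) by $r_0+CGR^3r_0^2$. Below we use that $|\nabla\log p_t|\le CR$ within unit distance of $x_t$.

**The error.** Choose a unit vector $n$ with $|En|=1/G$. Fix a smooth cutoff $\zeta$ that equals $1$ on $\{|y|\le2B\}$ and vanishes outside $\{|y|\le3B\}$. With $y=E^{-1}(x-x_T)$, define
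$$f(x)=\langle n,y\rangle\,\zeta(y/r_0)\,En .$$
Then $|f|\le Cr_0/G$ and $\|Df\|\le C|En|\,\|E^{-1}\|=C$. The support of $f$ lies within $Cr_0$ of $x_T$ and has volume at most $Cr_0^d\det E$. Since $p_T(x_T)\det E=p_0(x_0)$, we obtain $\|f\|^2_{L^2(p_T)}\le CQ/G^2$.

For $t\in[T-R^{-3},T]$, define the error by
$$e(\Phi_{T\to t}(x),t)=-\frac{c_1}T\,D\Phi_{T\to t}(x)f(x),$$
and set $e=0$ at all other times. On this short window and on the support of $f$, Lemma B.1(i) bounds $D\Phi_{T\to t}$, its inverse and $D^2\Phi_{T\to t}$ by $C$. So for a small constant $c_1$, the map $e(\cdot,t)$ is $(L/T)$-Lipschitz and $\|e(\cdot,t)\|_{L^2(p_t)}\le C\sqrt Q/(GT)$.

**Its effect.** Write $\hat Y_t=\Phi_{T\to t}(Z_t)$. Then $\dot Z_t=(c_1/T)f(Z_t)$ on the window, and $Z_t$ is constant elsewhere. The output is therefore $\Phi_{T\to0}(\Theta(Y_T))$, where $\Theta$ is the flow of $-f$ for time $\delta=c_1R^{-3}/T\ge c_1R^{-4}$.

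On $\{|y|\le Br_0\}$, the map $\Theta^{-1}$ multiplies the $n$-component of $y$ by $e^\delta$ and fixes the other components. There it has Jacobian determinant $e^\delta$ and moves $x$ by at most $C\delta r_0$. On this set, the density of $\Theta(Y_T)$ is thus at least $e^{\delta-CR\delta r_0}p_T\ge e^{\delta/2}p_T$.

Let $D$ be the ball of radius $r_0$ about $x_0$. By (4), $\hat p^{\rm ODE}(D)\ge e^{\delta/2}p_0(D)$. Let $D'$ be the concentric ball of radius $(1+\delta')r_0$, where $\delta'=\delta/(4d+4)$. A dilation shows that
$$p_0(D')\le(1+\delta')^de^{CR\delta'r_0}p_0(D)\le e^{\delta/4}p_0(D).$$
Every coupling must therefore move mass at least $(e^{\delta/2}-e^{\delta/4})p_0(D)$ over a distance at least $\delta'r_0$. Hence $W_2^2\ge c\delta^3Q\ge cR^{-12}Q$. ∎

## C. Dynamics near the Interfaces

**Logit dynamics.** For $x\ne0$, put
$$u=x/|x|,\qquad r=|z|,\qquad q=sr^2=s^2|x|^2,\qquad k_m=K_mu,\qquad\phi_m=\langle k_m,k_m-\bar k\rangle .$$
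Using the formula for $\alpha_{ij}$ for all pairs of indices, we have $\phi_m=\sum_j\gamma_j\alpha_{mj}$. Also
$$\ell_m=\tfrac12r^2\,u^\top K_mu+O(1+r). \tag{5}$$

Direct differentiation gives $\partial_sK_m=-K_m^2$, $\partial_s\beta_m=-K_m\beta_m$ and $\partial_sc_m=-\frac12(\operatorname{tr}K_m+|\beta_m|^2)$. So, at fixed $z$, $\partial_t\ell_m=s(|w_m|^2+\operatorname{tr}K_m)$. Along a trajectory, $\dot z=-z-s\bar w$. Since $\langle w_m,z\rangle=2\ell_m-\langle\beta_m,z\rangle-2c_m$, we obtain
$$\dot\ell_m=q\,\phi_m-2\ell_m+r\langle\beta_m,u\rangle+O(1+\mu_*sr),\qquad\mu_*=\max_m|\mu_m| . \tag{6}$$

**Lemma C.1** (No mixed equilibrium). *Suppose every tie with $t\le T_0$ is crossing. Then there are $c_0,C>0$, depending on $T_0$, such that*
$$\operatorname{Var}_\gamma(\phi)\ge c_0\eta-Cr^{-2}\qquad\text{for all }x\ne0\text{ and all finite }t\le T_0 .$$

*Proof.* If not, there is a sequence of points along which $r\to\infty$, $\eta\ge r^{-2}$ and $\operatorname{Var}_\gamma(\phi)/\eta\to0$. Pass to a subsequence on which $u$, $s$ and $\gamma$ converge, and on which the largest and second largest responsibilities have fixed indices $i$ and $j$. Then $\gamma_i\ge1/M$ and $\gamma_j\ge\eta/M$.

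By (5), an index that is not a leader at the limit point has responsibility at most $e^{-cr^2}$. Hence $i$, $j$ and every index in the support of the limiting $\gamma$ are leaders there.

Suppose the limiting $\gamma$ is the point mass at $i$. Then $\phi_i\to0$ and $\phi_j\to\alpha_{ji}\ne0$. The inequality $\operatorname{Var}_\gamma(\phi)\ge\gamma_i\gamma_j(\phi_i-\phi_j)^2$ now contradicts $\operatorname{Var}_\gamma(\phi)/\eta\to0$.

Otherwise the support has at least two elements. The limiting variance is zero, so on the support $\phi_m=\bar\phi=\operatorname{tr}\operatorname{Cov}_\gamma[k]\ge0$. Choose $m$ in the support with $|k_m|$ minimal. For every other $l$ in the support, $\alpha_{ml}-\alpha_{lm}=|k_m|^2-|k_l|^2\le0$. The tie is crossing, so $\alpha_{ml}<0$. Hence $\phi_m=\sum_l\gamma_l\alpha_{ml}<0$, a contradiction. ∎

**Lemma C.2** (Crossing). *Under the hypothesis of Lemma C.1, for all $T\le T_0$,*
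$$A_T(x_0)\le C\min\{(1+|x_0|)^{2/3},e^{2T}\}.$$
*If the means are equal or there are no ties, then $A_T\le C$.*

*Proof.* If there are no ties, compactness and (5) give $\eta\le Ce^{-cr^2}$, and (3) gives $V\le Cs$. This settles that case.

Translating the data by $\mu$ translates trajectories by $e^{-t}\mu$ and preserves $V$. So when the means are equal we may assume $\mu_*=0$. By (3) we may also assume that $R=|x_0|$ is large. Then $|x_t|\asymp R$ and $|x_t|\ge1$ for all $t$.

Consider the bounded quantity
$$\Psi=\sum_m\gamma_m|k_m|^2-\tfrac12|\bar k|^2 .$$
We have $\partial\Psi/\partial\gamma_m=\phi_m$, $\dot\gamma_m=\gamma_m(\dot\ell_m-\sum_j\gamma_j\dot\ell_j)$ and $|\dot k_m|\le Ce^{-t}$. If $i$ is the dominant component, it follows that
$$\dot\Psi=\sum_{m\ne i}\gamma_m(\phi_m-\bar\phi)(\dot\ell_m-\dot\ell_i)+O(e^{-t}).$$
Put $\Lambda_m=\ell_i-\ell_m\ge0$. Substituting (6) gives
$$\dot\Psi\ge q\operatorname{Var}_\gamma(\phi)-C\sum_{m\ne i}\gamma_m(\Lambda_m+1+\mu_*r)-Ce^{-t}.$$
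For any $\delta>0$ we have $\gamma_m\Lambda_m\le\delta q\gamma_m+1/(\delta q)$. This is clear if $\Lambda_m\le\delta q$. Otherwise it follows from $\gamma_m\le e^{-\Lambda_m}$ and $\Lambda e^{-\Lambda}\le1/\Lambda$. With Lemma C.1 we get
$$\dot\Psi\ge\eta\big(c_0q-C\delta q-C(1+\mu_*r)\big)-\frac C{\delta q}-Ce^{-t}.$$
Fix $\delta$ so that $C\delta\le c_0/4$.

Recall that $q\asymp s^2R^2$ and $r\asymp\sqrt s\,R$. Define
$$s_*=\begin{cases}C_*R^{-1},&\mu_*=0,\\ C_*R^{-2/3},&\mu_*>0.\end{cases}$$
If $C_*$ is large, then $C(1+\mu_*r)\le c_0q/4$ whenever $s\ge s_*$. On that time interval, (3) gives
$$V\le C(q\eta+s)\le C\big(\dot\Psi+Cq^{-1}+Ce^{-t}\big).$$
The function $\Psi$ is bounded, and $\int_{\{s\ge s_*\}}q^{-1}dt\le C(s_*R)^{-2}\le C$. So this interval contributes $O(1)$ to $A_T$.

By (3), the remaining times contribute at most
$$C\int_{\{s<s_*\}}(s^2R^2+s)\,dt\le C(s_*^2R^2+1).$$
This is $O(1)$ if $\mu_*=0$, and $O(R^{2/3})$ otherwise. In the second case such times occur in $[0,T]$ only if $e^{-2T}<s_*$, that is, only if $R^{2/3}<C_*e^{2T}$. ∎

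**Lemma C.3** (Trapping). *Let $i,j$ form a simple tie at $(u_0,t_0)$. Let $t_R\to t_0$ be finite times such that $e^{3t_R}/R\to\lambda\in[0,\infty)$ as $R\to\infty$. Suppose that, at $(u_0,t_0)$,*
$$-\alpha_{ij}<b_0<\alpha_{ji},\qquad\text{where }b_0=\lambda\langle\beta_i-\beta_j,u_0\rangle .$$
*Then for every sufficiently small $\delta>0$ and all large $R$, there is a trajectory with $|x_0|\asymp R$ and*
$$\int_{t_R}^{t_R+\delta}V(x_t,t)\,dt\ge c\,\delta\,e^{-4t_R}R^2 .$$

*Proof.* At times within $O(1)$ of $t_R$ we have $s\ge cR^{-2/3}$. So $r$ and $q$ tend to infinity when $|x|\asymp R$. Let $h=\ell_i-\ell_j$.

**A point on the interface.** By (5), $h(Ry,t_R)/(e^{-2t_R}R^2)$ converges locally uniformly to $\frac12y^\top(K_i-K_j)(t_0)\,y$. This form vanishes at $u_0$ and has nonzero gradient there. By the intermediate value theorem, there are points $y_R\to u_0$ with $h(Ry_R,t_R)=0$. At these points $\gamma_i,\gamma_j\to1/2$, so $V\ge cq$ by (3).

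**The trajectory stays there.** Follow the trajectory through $Ry_R$ over $[t_R,t_R+\delta]$. By Lemma B.1(i), $x_t/R=u_0+O(\delta)+o(1)$. To the same accuracy, $K_m$ and $\beta_m$ equal their values at $t_0$, and $r/q=e^{3t}/|x_t|$ equals $\lambda$. For small $\delta$, (5) shows that all responsibilities other than $\gamma_i$ and $\gamma_j$ are $o(1)$. So, while $h$ stays in a fixed bounded interval, (6) gives
$$\frac{\dot h}q=\frac{\alpha_{ij}-e^h\alpha_{ji}}{1+e^h}+b_0+O(\delta)+o(1).$$
The sum of the first two terms tends to $b_0-\alpha_{ji}<0$ as $h\to\infty$, and to $b_0+\alpha_{ij}>0$ as $h\to-\infty$.

Choose $h_0$ large, then $\delta$ small, then $R$ large. With these choices $\dot h<0$ at $h=h_0$ and $\dot h>0$ at $h=-h_0$. Therefore $|h|\le h_0$ on the whole interval. By (3), $V\ge s\gamma_i\gamma_j|w_i-w_j|^2\ge cq$ there, and $q\asymp e^{-4t_R}R^2$. ∎
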